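# A sharp precision threshold for variable selection in boosted beta regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Componentwise boosting is a standard tool for selecting covariates when the response is a fraction, and its known weakness is that it selects too many. We ask whether it can miss a relevant covariate forever, and whether less noise can be the cause. We study an additive beta regression with a fixed number of independent relevant covariates, centered least squares base learners of fixed dimension, and a constant precision $\phi$ that is re-estimated at every iteration. For small step lengths $\nu$, the answer changes at $\nu\phi=8$. Below this value, an explicit stopping rule is selection consistent for every bounded Lipschitz signal that satisfies a mild sign condition. Above it, there are models in which a relevant covariate is never selected, so that no stopping rule is consistent. For weak signals around mean $1/2$ that lie in the span of the base learners, we also locate the threshold exactly for each $\nu\le1$. With the usual $\nu=0.1$ and cubic splines with two knots, all relevant covariates of such a signal are found when $\phi\le78$. When $79\le\phi\le120$ and one component is larger than the others by a fixed factor, only that component is ever selected.

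**Keywords** Additive beta regression · Gradient boosting · Selection consistency · Step length · Edge of stability

## 1 Introduction

Responses in the unit interval, such as the share of body mass that is fat, are often described by the beta regression of Ferrari and Cribari-Neto (2004). Fang et al. (2018) made its predictor additive and selected the components by a group penalty. Their main competitor was the boosted beta regression of Schmid et al. (2013), which they ran at precisions 10, 60 and 120. They pointed out that its selection consistency was unknown.

In their experiments boosting selected too many covariates. This is the familiar complaint, and the available corrections remove covariates from the fit (Thomas et al. 2018; Strömer et al. 2022). Such corrections presume that the relevant covariates enter the path at some point. The step length is usually set to 0.1 and regarded as unimportant (Bühlmann and Hothorn 2007).

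The existing theory does not settle whether this presumption holds. For squared error, componentwise boosting goes back to Bühlmann and Yu (2003), and Vogt (2018) showed that it can fail to recover a sparse vector in a correlated design. The closest work is Schulte and Rügamer (2025). They prove convergence of the training loss under a Polyak–Łojasiewicz condition and a global Hessian bound, and they report convergence problems for Poisson and Gaussian location-scale boosting. Those results concern optimization rather than the selected set. Zhang et al. (2022) show that the optimal step for a Gaussian mean is the current variance, so that a fixed step is too short for noisy data. For the beta likelihood itself, Ramezani and Slawski (2025) bound the error of lasso stationary points near the truth when the precision is known.

In this paper, we ask whether *precise* data can keep a relevant covariate out of the path. With independent relevant covariates and small steps, we prove selection consistency when step length times precision is below 8. Above 8, we prove that boosting can miss covariates at every iteration, however large the sample.

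The failure is not a divergence. When the steps become too long, the fit oscillates, and the estimated precision falls until the oscillation stops growing. This feedback resembles the edge of stability of gradient descent (Cohen et al. 2021; Damian et al. 2023). What is new here is its interaction with the greedy rule: the oscillating components keep the largest gradients and use up all later iterations.

Section 2 defines the model and the algorithm. Section 3 states the results, and Sect. 4 gives two examples. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Models and methodology

Write $\mu(\eta)=1/(1+e^{-\eta})$ and $w=\mu(1-\mu)$. Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, where $X\in[0,1]^p$. Given $X$, the response is beta distributed with precision $\phi^*$ and mean $\mu^*=\mu(\eta^*)$, where

$$\eta^*(x)=\beta_0+\sum_{j=1}^q f_j(x_j),\qquad Ef_j=0,\quad f_j\ne0 .$$

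Let $\ell(\eta,\phi;y)$ be the log density and $\psi$ the digamma function. The score for $\eta$ is

$$u=\phi\,w(\eta)\{\operatorname{logit}y-m_\phi(\eta)\},\qquad m_\phi=\psi(\phi\mu)-\psi(\phi(1-\mu)).$$

Fix a finite-dimensional space $\mathcal S$ of Lipschitz functions on $[0,1]$ with integral zero, such as a centered spline space. Let $V_j=\{g(x_j):g\in\mathcal S\}$, let $V_0$ be the constants, and put $V=V_0+\dots+V_q$. We write $\|\cdot\|$ for the $L_2(P)$ norm, $\Pi_j$ for the projection on $V_j$, and $P_n$ for a sample mean. Put $K=\sup\|g\|_\infty/\|g\|$ over nonzero $g\in\mathcal S$.

**Algorithm 1** (step length $\nu$). Start from $h_0=\operatorname{logit}P_nY$ and $h_j=0\in V_j$ for $j\ge1$. For $t=0,1,\dots$:

1. Form the fit $h_0+\sum_{j\ge1}(h_j-P_nh_j)$. Let $\hat\phi_t$ maximize the likelihood at this fit, and compute the scores $u_i$.
2. For each $j\geq 1$, fit $g-P_ng$, $g\in V_j$, to the scores by least squares. For $j=0$, fit a constant. Call the solution $\hat g_j$, and let $N_j$ be the empirical norm of the fitted values.
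3. Choose $j_t$ to maximize $N_j$, and add $\nu\hat g_{j_t}$ to $h_{j_t}$.

Re-estimating a scale parameter in this way follows Schmid and Hothorn (2008). In the *cyclic variant*, only $\hat\phi_0$ is a maximum likelihood estimate. After each step 3, $\log\hat\phi$ is then increased by $\nu P_n(\phi\,\partial_\phi\ell)$. This is the scheme of Mayr et al. (2012) with an intercept as the only learner for the precision.

Let $\hat S_t$ be the set of covariates chosen before iteration $t$. Put $\kappa_n=\{\log(np)/n\}^{1/2}$, and take $\tau_n\to0$ with $\tau_n/\kappa_n\to\infty$. Our stopping time is

$$T=\min\{t:\max_jN_j\le\tau_n\}.$$

## 3 Asymptotic properties

In every limit below, $n\to\infty$ and $p$ may grow, while $\nu$, $\eta^*$, $\phi^*$ and $\mathcal S$ are fixed. We use the following conditions.

(C1) Each covariate is uniform on $[0,1]$. The variables $X_1,\dots,X_q$ and the vector $(X_{q+1},\dots,X_p)$ are mutually independent, and $\log p=o(n)$.

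(C2) $|\eta^*|\le B$, each $f_j$ is $B$-Lipschitz, and $\phi^*\ge1/B$.

(C3) For each $j\le q$ there are $g_j\in V_j$ and $l_j\in\mathbb R$ such that $g_j\cdot(f_j-l_j)$ is nonnegative and not almost everywhere zero.

(C4) $f_j\in V_j$ for each $j\le q$.

Condition (C3) does not require the base learners to approximate $f_j$ well. For a spline space it holds as soon as one B-spline is supported where $f_j>0$ and another where $f_j<0$: take the difference of the two, each normalized to integral one. It also follows from (C4). We use (C4) to show that boosting fails even in a correctly specified model.

**Theorem 1** (Selection consistency) *Assume (C1)–(C3) and fix $\varepsilon\in(0,1)$. There is $\nu_0>0$, depending only on $q,\mathcal S,B,\varepsilon$, such that the following hold for $\nu\le\nu_0$.*

(i) *If $\nu\phi^*\le8-\varepsilon$, then $P(T<\infty,\ \hat S_T=\{1,\dots,q\})\to1$.*

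(ii) *If the step length at iteration $t$ is $\min\{\nu,(8-\varepsilon)/\hat\phi_t\}$, the same conclusion holds with no upper bound on $\phi^*$.*

The theorem needs neither concavity of the likelihood nor a starting point near the truth.

For the next two results, let $w_0=w(\beta_0)$ and define

$$c=\frac1{\nu\phi^*w_0},\qquad a_j=\frac{\|f_j\|}{\sqrt\nu}.$$

To first order, $c$ and $a_j^2$ are the noise variance and the component variances on the logit scale, in units of $\nu$. For $\beta_0=0$, the inequality $c<1/2$ means $\nu\phi^*>8$.

**Theorem 2** (Resolution limit) *Assume (C1) and (C4), and fix $\beta_0$, $q\ge2$ and $\varepsilon\in(0,1)$. There are $\gamma,\xi>0$ with the following property. Suppose that $\nu\le\xi^2$, that $\|\eta^*-\beta_0\|\le\xi$, that at least two of the $a_j$ are at least $\gamma$, and that $2+\varepsilon\le\nu\phi^*w_0\le5$. Then, with probability tending to one:*

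(i) *For all $j\le q$ with at most one exception, $\|h_j-f_j\|\ge\min(\|f_j\|,\gamma\sqrt\nu)$ at every iteration.*

(ii) *No covariate with $a_j\le\gamma/2$ is ever selected.*

In this range of precisions, the failure therefore needs no special configuration of the components. The constant $\gamma$ in the proof is small. The next theorem gives an explicit description of missed covariates, and it allows arbitrarily high precision.

**Theorem 3** (Covariates that are never selected) *Assume (C1) and (C4), and fix $\beta_0$, $q$ and $\varepsilon\in(0,1/8)$. There are $\nu_0,C>0$ with the following property. Suppose that $\nu\le\nu_0$ and*

$$c\le\tfrac12-\varepsilon,\qquad \max_ja_j^2\le\tfrac18-\varepsilon,\qquad c+\sum_ja_j^2\ge\tfrac12 .$$

*Then, with probability tending to one:*

(i) *Covariate $k$ is never selected if*

$$c+\sum_{j=1}^q\min(a_j^2,a_k^2)<\tfrac12-C\sqrt\nu. \tag{3.1}$$

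(ii) *At every iteration, $\|\sum_jh_j-\eta^*\|^2\ge\nu(\tfrac12-c-C\sqrt\nu)$.*

(iii) *For all $t\ge C\log(1/\nu)$, we have $|\nu w_0\hat\phi_t-2|\le C\sqrt\nu$.*

By (iii), the estimated precision settles near $2/(\nu w_0)$. This value is set by the step length and does not depend on $\phi^*$. Theorems 1 and 3 together show that the constant 8 is sharp.

**Corollary 1** *Assume (C1) with $q=6$. For each $\varepsilon\in(0,1)$ and all sufficiently small $\nu$, there is a single $\eta^*$ with both of the following properties.*

(i) *$\hat S_T$ is consistent for every $\phi^*\in[1,(8-\varepsilon)/\nu]$.*

(ii) *For every $\phi^*\ge(8+\varepsilon)/\nu$, the probability that covariate 6 is ever selected tends to zero.*

We finally turn to step lengths that need not be small. Let

$$\Lambda(\phi)=\nu\phi^2\psi'(\phi/2)/8,$$

which is $\nu$ times the Fisher information for $\eta$ at $\eta=0$. This function increases from $\nu/2$ to infinity. Define $\phi_c$ by $\Lambda(\phi_c)=2$. The bounds $x^{-1}+x^{-2}/2<\psi'(x)<x^{-1}+x^{-2}$ give

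$$8/\nu-2<\phi_c<8/\nu-1 .$$

Given $q$ and $\varepsilon\in(0,1)$, we say that an algorithm *locks* at $\phi^*$ if there is $\delta_0>0$ such that $P(j_t=1\text{ for all }t)\to1$ whenever

$$\|f_1\|\le\delta_0,\qquad \max_{2\le j\le q}\|f_j\|\le(1-\varepsilon)\|f_1\| .$$

**Theorem 4** (Exact threshold for weak signals) *Assume (C1), (C4) and $\beta_0=0$. Fix $q$, $\varepsilon\in(0,1)$ and $\nu\in(0,1]$.*

(i) *If $\phi^*<\phi_c$, then $\hat S_T$ from Algorithm 1 is consistent whenever $\|\eta^*\|$ is small enough.*

(ii) *There is $\phi_1>\phi_c$ such that Algorithm 1 and its cyclic variant both lock at every $\phi^*\in(\phi_c,\phi_1)$.*

(iii) *If $\nu=0.1$ and $K\le7$, then Algorithm 1 locks at every $\phi^*\in[79,120]$.*

## 4 Examples

*Example 1* This example proves Corollary 1. Take $\beta_0=0$ and $\bar c=4/(8+\varepsilon)$. Choose $f_j\in V_j$ with

$$a_1^2=\dots=a_5^2=1/10,\qquad a_6^2=(1/2-\bar c)/12 .$$

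Condition (C2) holds with a constant $B$ that does not depend on $\nu\le1$, so Theorem 1 gives part (i). If $\nu\phi^*\ge8+\varepsilon$, then $c\le\bar c$ and Theorem 3 applies. For $k=6$, the left side of (3.1) is at most $1/4+\bar c/2<1/2$, which gives part (ii).

*Example 2* Take cubic splines with knots at the two terciles, as Fang et al. (2018) did for their penalized estimator. By the Legendre expansion, a cubic polynomial $g$ on an interval of length $1/3$ satisfies $\sup g^2\le48\int g^2$ there. Hence $K<7$.

Let $\nu=0.1$, and consider ten components of which the second to tenth are each 99% as large as the first. If the signal is weak enough, Theorem 4 shows that boosting finds all ten when $\phi^*=60$. When $\phi^*=120$, it selects the first covariate at every iteration. The simulation designs of Fang et al. are not covered by this theorem, and we make no claim about their tables.

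## 5 Discussion

Above the threshold, a relevant covariate can be absent from the entire boosting path. Neither early stopping nor deselection can then recover it. An estimated precision that levels off near $2/(\nu w_0)$ is a warning sign. Under the conditions of Theorem 1, capping the step removes the problem. The cap is a beta analogue of the variance-scaled step of Zhang et al. (2022).

The results have several limits. They assume independent relevant covariates and centered, unpenalized base learners of fixed dimension. They do not cover P-spline learners that contain their own intercept, stabilized gradients, or a precision that depends on covariates. Only Theorem 4(ii) treats the cyclic variant. Theorems 2–4 require the signal to be small on the logit scale, although in Theorems 2 and 3 it may be arbitrarily large relative to the noise. The behavior of large signals above the threshold remains open.

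## Appendix

### Appendix A: Two preliminary lemmas

Under (C1) the spaces $V_j$ are orthogonal. While only indices $j\le q$ have been chosen, we identify the state of the algorithm with $h=\sum_jh_j\in V$. Put $\delta=h-\eta^*$ and

$$\bar u(h,\phi)=E(u\mid X)=\phi w(h)\{m_{\phi^*}(\eta^*)-m_\phi(h)\},\qquad G_j=\Pi_j\bar u .$$

Note that $G_j=0$ for $j>q$. Let $R(h,\phi)=-E[\ell+\log\{Y(1-Y)\}]$. This is strictly convex in $\phi$. Denote its minimizer by $\phi(h)$ and its minimum by $\mathcal R(h)$.

Write $\mathrm{kl}(\mu,y)=\mu\log(\mu/y)+(1-\mu)\log\{(1-\mu)/(1-y)\}$, and set $D(h)=E\,\mathrm{kl}(\mu(h),Y)$. Finally, define

$$A(x)=x\{\log x-\psi(x)\},\qquad H(\mu,\phi)=A(\phi\mu)+A(\phi(1-\mu))-A(\phi).$$

**Lemma 1** *If $|\eta^*|\le B$, then, with constants depending only on $B$,*

$$1<m_\phi'<1+\frac{1-2w}{\phi w},\tag{A.1}$$

$$|\bar u+\phi w(h)\delta|\le C(1+\phi/\phi^*),\qquad -\partial_\eta\bar u=\phi wm_\phi'-(1-2\mu)\bar u,\tag{A.2}$$

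$$\phi(h)D(h)=EH(\mu(h),\phi(h)),\qquad \frac12<H<\min\Big\{\frac32,\ \frac12+\frac1{12\phi w}\Big\},\tag{A.3}$$

$$D(h)=E\,\mathrm{kl}(\mu(h),\mu^*)+\frac{1+O(\|\delta\|+1/\phi^*)}{2\phi^*}.\tag{A.4}$$

*If $\eta^*=0$, the last term of (A.4) equals $H(1/2,\phi^*)/\phi^*$.*

*Proof* The bounds on $\psi'$ in Sect. 3 give (A.1). Binet's formula reads

$$A(x)=\frac12+2\int_0^\infty\frac{s}{1+s^2}\,\frac{x}{e^{2\pi sx}-1}\,ds .$$

It shows that $A$ is decreasing and that $1/2<A(x)<\min\{1,1/2+1/(12x)\}$. This gives the bounds on $H$. It also gives $|m_\phi(\eta)-\eta|\le1/(\phi w)$, and hence the inequality in (A.2). The identity in (A.2) follows by differentiation.

Direct calculation yields $\partial_\phi\ell=-\mathrm{kl}(\mu,y)+H/\phi$, which proves (A.3). Since $E(\log Y\mid X)=\psi(\phi^*\mu^*)-\psi(\phi^*)$, and similarly for $\log(1-Y)$,

$$E\{\mathrm{kl}(\mu,Y)\mid X\}=\mathrm{kl}(\mu,\mu^*)+\frac1{\phi^*}\Big\{\frac{\mu}{\mu^*}A(\phi^*\mu^*)+\frac{1-\mu}{1-\mu^*}A(\phi^*(1-\mu^*))-A(\phi^*)\Big\}.$$

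Substituting $A=1/2+O(1/\phi^*)$ gives (A.4). Setting $\mu^*=1/2$ gives the last claim. ∎

**Lemma 2** *Assume (C1), and fix a model with bounded $\eta^*$. Uniformly over $(h,\phi)$ in a compact subset of $V\times(0,\infty)$ and over $0\le j\le p$,*

$$\|\hat g_j-G_j\|+\big|N_j-\|G_j\|\big|+|P_n\partial_\phi\ell-E\partial_\phi\ell|+|\hat\phi-\phi(h)|=O_p(\kappa_n),$$

*where $\hat\phi$ is the maximum likelihood precision at the state $h$.*

*Proof* By Hoeffding's inequality, the sample means and Gram matrices of all $p$ bases are within $O_p(\kappa_n)$ of their expectations. In particular, empirical centering shifts the fit by $O_p(\kappa_n)$.

Both scores are Lipschitz in the finite-dimensional parameter $(h,\phi)$, with the square integrable envelope $C(1+|\log Y|+|\log(1-Y)|)$. Their products with basis functions of $V$ therefore have uniform sampling error $O_p(n^{-1/2})$ (van der Vaart 1998, Example 19.7). The claim for $\hat\phi$ follows, because $\partial_\phi^2\ell$ is negative and locally bounded away from zero.

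For $j>q$, condition on the responses and the first $q$ covariates. Apply Hoeffding's inequality to the sample mean of $u$ times a basis function of $V_j$. A union bound over $j$ and over a net of mesh $1/n$ gives the rate $\kappa_n$, and the Lipschitz bound extends it from the net to the compact set. ∎

Lemma 2 is uniform in the state. It therefore controls all iterations at once, as long as the state stays in a fixed compact set. The arguments below are deterministic on an event, of probability tending to one, on which these errors and the sampling error of the starting value are $o(\tau_n)$.

### Appendix B: The proof of Theorem 1

Constants depend only on $q,\mathcal S,B$.

*Step 1: a bounded sublevel set.* The remainder in Stirling's formula is positive and decreasing. Therefore

$$R(h,\phi)\ge\phi D(h)-\tfrac12\log\phi-\tfrac12E\log w(h).$$

Minimizing over $\phi$ and using $w(h)\le e^{-|h|}$ gives

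$$\mathcal R(h)\ge\tfrac12\log D(h)+\tfrac12E|h| .$$

Pinsker's inequality gives

$$D(h)\ge2E(\mu(h)-\mu^*)^2+2Ew(\eta^*)/(1+\phi^*).\tag{B.1}$$

On $V$ we have $\|h\|_\infty\le C\|h\|$. Hence $E|h|\ge\|h\|/C$ and $P(|h|>\|h\|/2)\ge1/C$. For $\|h\|\ge2B+2$, it follows that $D(h)\ge1/C$ and $\mathcal R(h)\ge\|h\|/C-C$.

The limiting starting point $h^\circ=\operatorname{logit}EY$ satisfies $\mathcal R(h^\circ)\le R(h^\circ,1)\le C$. Thus

$$\mathcal C=\{h\in V:\mathcal R(h)\le\mathcal R(h^\circ)+1\}$$

is compact and lies in a ball of radius $C$.

*Step 2: the precision on $\mathcal C$.* By (A.3), (A.4) and (B.1),

$$1/C\le\phi(h)\le C\min(1+\phi^*,\|\delta\|^{-2}).$$

Since $E\,\mathrm{kl}(\mu(h),\mu^*)\ge\|\delta\|^2/C$, completing the square in (A.4) gives $D\ge1/(2\phi^*)-C/\phi^{*2}$. For large $\phi^*$, combine this with $\phi(h)D\le1/2+C/\phi(h)$. For bounded $\phi^*$, use the preceding display. In both cases,

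$$\phi(h)\le\phi^*+C .$$

*Step 3: descent.* Let $h\in\mathcal C$ and $\phi=\phi(h)$, so that $\nu\phi\le8-\varepsilon+C\nu$. The components of $\delta$ are orthogonal, bounded and $C$-Lipschitz functions of one variable. Hence $\|\delta\|_\infty\le C\|\delta\|^{2/3}$. By Step 2,

$$\nu\phi\|\delta\|_\infty\le C\min(1,\nu\|\delta\|^{-2})\|\delta\|^{2/3}\le C\nu^{1/3}.$$

Now (A.2) gives $\nu|\bar u|\le C\nu^{1/3}$.

Before time $T$, the chosen index $j$ has $N_j>\tau_n$. By Lemma 2, $j\le q$ and $\|G_j\|\ge\tau_n/2$. The step is $\Delta=\nu G_j+o(\nu\|G_j\|)$, and its supremum norm is at most $C\nu^{1/3}$. Consequently $\nu|\bar u(\cdot,\phi)|\le C\nu^{1/3}$ along the whole segment from $h$ to $h+\Delta$. On that segment, (A.1) and (A.2) give

$$-\nu\,\partial_\eta\bar u\le\nu(\phi/4+1+|\bar u|)\le2-\varepsilon/8,$$

provided $\nu_0$ is small. Taylor's formula now yields

$$\mathcal R(h+\Delta)\le R(h+\Delta,\phi)\le\mathcal R(h)-\frac{\varepsilon\nu}{32}\|G_j\|^2 .$$

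The state therefore stays in $\mathcal C$, the time $T$ is finite, and $\hat S_T\subset\{1,\dots,q\}$.

*Step 4: no covariate is missing.* We use a monotonicity argument of the kind used in marginal screening (Fan and Song 2010). Suppose that $h\in\mathcal C$ has $h_j=0$ for some $1\le j\le q$. Then $h$ and $\eta^*-f_j$ are independent of $X_j$. Since $Eg_j=0$, conditions (C3) and (A.1) give

$$
\begin{aligned}
\langle G_j,g_j\rangle&=\phi\,E\big[w(h)\{m_{\phi^*}(\eta^*)-m_{\phi^*}(\eta^*-f_j+l_j)\}g_j\big]\\
&\ge C^{-1}E\{(f_j-l_j)g_j\}>0 .
\end{aligned}
$$

This bound does not depend on $n$, so the algorithm cannot stop at $h$. This proves (i).

The upper bound on $\phi^*$ was used only to bound $\nu\phi$ in Step 3. The capped step $\nu_t$ satisfies $\nu_t\le\nu$ and $\nu_t\phi\le8-\varepsilon+o(1)$. For a fixed model, it is also bounded away from zero on $\mathcal C$. The same proof therefore gives (ii). ∎

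### Appendix C: The proofs of Theorems 2 and 3

Put $f_0=\beta_0$ and $Q=q+1$, and define

$$r_j=\frac{\|h_j-f_j\|}{\sqrt\nu},\qquad M=\max_{0\le j\le q}r_j,\qquad z=c+\sum_{j=0}^qr_j^2 .$$

Set $r_j=0$ for $j>q$. A prime on $r_j$ or $z$ denotes its value after one iteration. Constants may depend on $q,\mathcal S,\beta_0,\varepsilon$, but not on $\nu$, $\phi^*$ or $\xi$.

**Lemma 3** *Assume (C1) and (C4). Let $\xi$ be small, $\nu\le\xi^2$, $\|\eta^*-\beta_0\|\le\xi$ and $c\le1/2$. At every state with $1/5\le z\le3\xi^2/\nu$, we have $\nu w_0\hat\phi=\{1+O(\xi)\}/z$, and the chosen index $j$ satisfies*

$$r_j\ge M-C\xi\sqrt z .\tag{C.1}$$

*If $j\le q$, then*

$$r_j'=|1-1/z|\,r_j+O(\xi/\sqrt z),\qquad z'=z-r_j^2\,\frac{2z-1}{z^2}+O(\xi).\tag{C.2}$$

*Proof* Both $h$ and $\eta^*$ are uniformly within $C\xi$ of $\beta_0$. Hence

$$E\,\mathrm{kl}(\mu(h),\mu^*)=\tfrac12w_0\|\delta\|^2\{1+O(\xi)\}.$$

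Since $\|\delta\|^2=\nu(z-c)$ and $1/\phi^*=\nu w_0c$, formula (A.4) gives $D=\frac12\nu w_0z\{1+O(\xi)\}$. By (A.3), $\phi(h)\ge1/(C\xi^2)$. Thus $H=1/2+O(\xi^2)$ and $\nu w_0\phi(h)=\{1+O(\xi)\}/z$. In particular, $\phi(h)\le C\phi^*$.

Now use (A.2), together with $\|\delta\|\le\sqrt{\nu z}$ and $\sqrt\nu\le2\xi/\sqrt z$. For every $j$,

$$\sqrt\nu\,G_j=-\frac{h_j-f_j}{\sqrt\nu\,z}+O(\xi/\sqrt z).$$

For a fixed model and large $n$, the errors of Lemma 2 are absorbed in the remainder. Comparing norms gives (C.1), and adding the step gives (C.2). ∎

Because $E(\eta^*-\beta_0)=0$, the initial intercept error is $O(\xi^2)$. Hence initially $z\le2\xi^2/\nu$ and $r_j=a_j$ for $1\le j\le q$.

*Proof of Theorem 2* Here $1/5\le c\le1/(2+\varepsilon)$. Let

$$b=\frac1{20Q},\qquad \gamma=\frac b{10}\sqrt{\varepsilon/Q},$$

and take $\xi$ small. We argue by induction, with the hypothesis $M\ge\gamma$, which holds initially. Since $z\le1/2+QM^2$, the hypothesis and (C.1) give $r_j\ge(1-C\xi)M$ for the chosen index. In particular, $j\le q$.

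We first show that

$$z\le1+b\quad\Longrightarrow\quad z'<1-b .\tag{C.3}$$

There are three cases.

- If $z\le1/2$, then $r_j^2\le z-c$. Also $(z-c)(1-2z)/z^2\le(1-2c)^2/(4c)\le9/20$. Thus $z'\le0.95+C\xi$.
- If $1/2<z\le0.9$, then $z'\le0.9+C\xi$.
- If $0.9<z\le1+b$, then $M^2\ge0.4/Q$ and $(2z-1)/z^2\ge80/81$. Thus $z'\le1+b-0.39/Q+C\xi$.

Since $b\le1/60$ and $2b=0.1/Q$, each case gives (C.3). If instead $z>1+b$, then $r_j^2\ge z/(3Q)$ and $z'<z$. So Lemma 3 continues to apply. By (C.3), at most one iteration has $|z-1|\le b$, and we call it exceptional.

Consider any other iteration. If $z\le1/(2+\varepsilon/2)$, then

$$r_j'\ge(1+\varepsilon/2)r_j-C\xi\ge r_j .$$

Otherwise $z-c\ge\varepsilon/15$, so $r_j\ge\frac14\sqrt{\varepsilon/Q}$. Since $|1-1/z|\ge b/2$, we obtain $r_j'\ge\gamma$.

Thus every component, except possibly the one updated at the exceptional iteration, always satisfies $r_j\ge\min(a_j,\gamma)$. Two components start at or above $\gamma$, so $M\ge\gamma$ is preserved. This completes the induction and proves (i). The chosen index always has $r_j>\gamma/2$, which proves (ii). ∎

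*Proof of Theorem 3* Apply Lemma 3 with $\xi=\sqrt{q\nu}$. Initially $r_0=O(\xi)$. Put $d=z-1/2$, so that (C.2) becomes

$$d'=(1-2r_j^2/z^2)\,d+O(\xi).$$

Let $\rho=(1/8-\varepsilon)^{1/2}$, $\rho_1=(1/8-\varepsilon/2)^{1/2}$ and $\rho_2=(\rho+\rho_1)/2$. Let $t_1$ be the first time at which $M>\rho_1$.

Suppose that $M\le\rho_1$ and $d\ge-\varepsilon/2$. Then $M^2\ge\varepsilon/(2Q)$. By (C.1), the chosen index has $r_j$ bounded away from zero. It is therefore neither a noise covariate nor the intercept, whose error stays $O(\xi)$. Moreover, for some constant $\omega>0$,

$$\omega\le\frac{2r_j^2}{z^2}\le\frac{1-4\varepsilon}{(1-\varepsilon)^2}\le1 .$$

Since $d_0\ge0$, induction gives

$$-C\xi\le d_t\le(1-\omega)^td_0+C\xi\qquad(t\le t_1).\tag{C.4}$$

We claim that $t_1=\infty$. By (C.2) and (C.4), one iteration increases $r_j$ by at most $C\xi$. So $M<\rho_2$ up to time $t^*=\lceil\omega^{-1}\log(1/\xi)\rceil$, if $\nu_0$ is small. From $t^*$ to $t_1$ we have $|d|\le C\xi$, and an iteration changes $r_j$ by at most $C\xi$ in either direction.

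Suppose that $t_1$ is finite, and let $t_0\ge t^*$ be the last earlier time with $M\le\rho_2$. Between $t_0$ and $t_1$ we have $M\ge\rho_2-C\xi$. By (C.1), every component updated in this period ends with $r_j\ge\rho_2-C\xi$. It started with $r_j\le\rho_2$, so no $r_j^2$ falls by more than $C\xi$. One of them rises by at least $\rho_1^2-\rho_2^2$. Hence

$$d_{t_1}-d_{t_0}\ge\rho_1^2-\rho_2^2-C\xi,$$

which contradicts $|d|\le C\xi$. So (C.4) holds for all $t$. With Lemma 3, this proves (ii) and (iii).

For (i), consider the first time at which a covariate with $a_j\le a_k$ is selected. At that time, all such covariates still have $r_j=a_j$. By (C.1), all the others have $r_j\le a_k+C\xi$. Therefore

$$z\le c+\sum_j\min(a_j^2,a_k^2)+C\xi .$$

If the constant in (3.1) is large enough, this contradicts (C.4). ∎

### Appendix D: The proof of Theorem 4

Write $\Lambda^*=\Lambda(\phi^*)$.

*Part (i).* Use the sublevel set $\{h\in V:\mathcal R(h)\le\mathcal R(h^\circ)+\|\eta^*\|\}$. By Step 1 of Appendix B, it lies in a fixed ball. On that ball, $\mathcal R$ is jointly continuous in $(h,\eta^*)$. For $\eta^*=0$ its unique minimizer is $h=0$, because the excess risk is a Kullback–Leibler divergence. The sublevel set therefore shrinks to $\{0\}$ as $\eta^*\to0$.

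Uniformly on this set, $\phi(h)\to\phi^*$ and the steps tend to zero. Along these steps, $-\nu\partial_\eta\bar u\to\Lambda^*<2$. The descent argument of Step 3 applies, and Step 4 completes the proof.

*Reduction for parts (ii) and (iii).* Now $\Lambda^*>2$. As long as only covariate 1 has been chosen, the state is described by $e=h_1-f_1$ and $\theta=\log(\phi/\phi^*)$. For Algorithm 1, $\theta$ is determined by $e$. Put $r=\|e\|$. In this appendix, primes on $e$, $r$, $\theta$ and $s$ denote updated values.

Consider first the *null system*, in which $\eta^*=0$, $h_0=0$ and there is no sampling error. There $G_j=0$ for $j\ge2$, and

$$\nu\bar u=-\chi e,\qquad \chi=\nu\phi\,w(e)\,m_\phi(e)/e .$$

Suppose that $\chi_-\le\chi\le\chi_+$ pointwise, where $\chi_->1$ and $\chi_+<3\chi_-$. Since $Ee=0$ and $e'=\Pi_1\{(1-\chi)e\}$, for $r>0$ we obtain

$$\nu\|G_1\|\ge\chi_-r>\tfrac12(\chi_+-\chi_-)r\ge\nu|G_0|,\qquad(\chi_--1)r\le r'\le(\chi_+-1)r .\tag{D.1}$$

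Below we construct a compact neighborhood $\mathcal N$ of the origin on which these bounds on $\chi$ hold, and which the null system maps into its interior. We first show that this is enough.

Let $\|f_1\|\le\delta_0$ and $\|f_j\|\le(1-\varepsilon)\|f_1\|$ for $j\ge2$. Consider states in $\mathcal N$ with $r\ge\|f_1\|$. For small $\delta_0$, the initial state is of this kind. At such states $\|h\|_\infty+\|\eta^*\|_\infty\le Cr$ and $h_0=O(r^2)$. Since $m_\phi(0)=0$ for every $\phi$, Taylor expansion gives

$$\nu\bar u=-\Lambda^*\delta+O\{(|\theta|+r)r\}.\tag{D.2}$$

For Algorithm 1, $|\theta|\le Cr$, because $\phi(h)$ is smooth and equals $\phi^*$ at the truth. For the cyclic variant, we will arrange that $|\theta|\le Cr^2+\lambda^{3/2}$ on $\mathcal N$, where $\lambda=\Lambda^*-2$ is small.

In either case there is $r_1>0$, independent of $\delta_0$, such that for $r\le r_1$ the remainder in (D.2) is at most $\min(\lambda,\varepsilon)r/4$. For these states, covariate 1 is chosen by a strict margin and $r'>r$.

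The states of $\mathcal N$ with $r\ge r_1$ form a compact set. On it, (D.1) and continuity show that covariate 1 is chosen and that $r'\ge r_2$. Here $r_2>0$ is a constant, and $\delta_0\le r_2$ is taken small enough. Continuity also shows that the next state always lies in $\mathcal N$.

All these inequalities hold with a margin that does not depend on $n$, so Lemma 2 transfers them to the sample. By induction, the state stays in $\mathcal N$ with $r\ge\|f_1\|$, and $j_t=1$ for all $t$. It remains to construct $\mathcal N$.

*The set $\mathcal N$ for part (ii).* Put $x=\phi/2$. Expanding in $e$ gives

$$\chi=\Lambda(\phi)\Big[1-\Big\{\frac13-\frac{x^2\psi'''(x)}{24\psi'(x)}\Big\}e^2+O(e^4)\Big].$$

Since $x^2\psi'''(x)\le6\psi'(x)$, we have $\chi\le\Lambda(\phi)$ for small $e$. The expected score for $\log\phi$ is

$$E(\phi\,\partial_\phi\ell)=-J(\theta+\alpha r^2)+O(\theta^2+r^4),\tag{D.3}$$

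where

$$J=\phi^{*2}\{\tfrac12\psi'(\phi^*/2)-\psi'(\phi^*)\},\qquad J\alpha=\frac{\phi^{*2}}8\sum_{k\ge1}\frac k{(\phi^*/2+k)^3}>0 .$$

Here $J>0$ because it is a Fisher information, and $J<3/2$ by the bounds on $\psi'$.

Let $L=\phi^*\Lambda'(\phi^*)>0$, $\bar r^2=2\lambda/(\alpha L)$ and $s=\theta+\alpha r^2$. For the cyclic variant, take

$$\mathcal N=\{r\le\bar r,\ |s|\le\lambda^{3/2}\}.$$

For Algorithm 1, take $\mathcal N=\{r\le\bar r\}$. There (D.3) gives $s=O(\lambda^2)$ in the null system.

As $\phi^*\downarrow\phi_c$, we have $\chi=2+O(\lambda)$ on $\mathcal N$. So (D.1) applies and $r'^2=r^2+O(\lambda^2)$. The bound $\chi\le\Lambda(\phi)$ gives

$$r'\le r\{1+\lambda-2\lambda r^2/\bar r^2+O(\lambda^{3/2})\}.$$

Treating $r\ge0.9\bar r$ and $r<0.9\bar r$ separately, we get $r'<\bar r$ for small $\lambda$. For the cyclic variant, (D.3) also gives

$$s'=(1-\nu J)s+O(\lambda^2).$$

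Since $0<\nu J<3/2$, this implies $|s'|<\lambda^{3/2}$ for small $\lambda$. This proves (ii).

*The set $\mathcal N$ for part (iii).* Here $\Lambda^*>(\phi^*+1)/40\ge2$. Let $c_0=4/\phi^*\in[1/30,4/79]$ and $\bar r^2=0.06-c_0\le2/75$. Take $\mathcal N=\{r\le\bar r\}$. On $\mathcal N$ we have $e^2\le49\bar r^2<1.307$, and hence $w(e)\ge0.183$.

Since $\mathrm{kl}(\mu(e),1/2)=\int_0^e\tau w(\tau)\,d\tau$ and $1-\tau^2/4\le4w(\tau)\le1$,

$$0.83\,e^2\le8\,\mathrm{kl}(\mu(e),1/2)\le e^2 .$$

The last statement of Lemma 1 now gives

$$0.83r^2+c_0\le8D\le r^2+1.01c_0\le0.0606 .$$

By (A.3), $\phi\ge66$. Therefore $2H\le1.014$ and $\phi\le4.056/(0.83r^2+c_0)$.

By (A.1), we may take $\chi_-=0.0183\phi$ and $\chi_+=0.025\phi+0.05$. Then $\chi_->1.2$ and $\chi_+<3\chi_-$, so (D.1) yields

$$r'\le r\Big(\frac{0.1014}{0.83r^2+c_0}-0.95\Big).$$

To obtain $r'<\bar r$, it suffices to show that

$$(0.83r^2+c_0)(0.95+1/x)>0.1014,\qquad x=r/\bar r\in(0,1].$$

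The first factor equals $0.06-\bar r^2(1-0.83x^2)$, which is at least $0.033+0.022x^2$. Using $x^2\ge1.6x-0.64$, the product is at least

$$0.0179+\frac{0.033}x+0.0554x\ \ge\ 0.0179+2\sqrt{0.033\cdot0.0554}\ >\ 0.103 .$$

This proves (iii). ∎
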